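\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ov}{\operatorname{Ov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{Target Capacity of Multiagent Systems under Directed and Undirected Weighted Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many target nodes a first-order consensus network can control when all states must remain bounded. The network has $l$ leaders, any number of followers, and nonnegative weights with weighted in-degree at most $d$ at every node. Starting from zero, the target followers have to reach an arbitrary point of the unit cube at time $T$, while no state leaves $[-U,U]$. It is shown that, for all values of the parameters, no directed weighted topology does better than $l$ disjoint directed paths. For fixed $U>1$ and $dT\to\infty$, the largest number of targets is asymptotic to $2l\sqrt{dT}/\Delta_U$, where $\Delta_U$ is an explicit constant. A target selection method attaining this law is given. Under undirected topology, the largest number is asymptotic to $\sqrt2\,l(\log dT)^{3/2}/(3\Delta_U)$, with the same constant $\Delta_U$. Both laws hold uniformly in $l$. The second one rests on a convolution theorem for the impulse responses of undirected networks. Finally, second-order agents, which obey the same rank test as first-order agents, are shown to exceed both laws.
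\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ultiagent} systems are usually operated through a few leaders, whose influence spreads to the other agents by local averaging. Vehicle formations, sensor networks and opinion networks are standard instances. Since the leaders are few and the agents are many, it is important to know how much of a network they can steer.

The controllability problem for such systems was formulated by Tanner \cite{tanner}, and was later related to equitable partitions and distance partitions \cite{rahmani,zhang}. Target controllability asks only that a chosen set of nodes be steered. It has been studied through structural conditions \cite{gao}, distances \cite{waarde} and eigenvectors \cite{hao}. For directed weighted topologies, Ji et al. \cite{ji} gave methods for selecting controllable targets. They showed that one target may be taken at each distance from the leader set, and that high-order agents have the same controllable target sets as first-order agents.

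According to these rank conditions, one leader can control arbitrarily many targets in arbitrarily short time. However, the trajectories involved may be very large, as Sun and Motter observed for full controllability \cite{sun}. In the first example of \cite{ji}, which has only two targets, the leader must travel about $35$ times as far as the targets do (Example \ref{ex1} below). The quantitative literature mainly concerns control energy. It contains lower bounds based on the spectrum \cite{pzb,olshevsky}, the finding that anisotropic networks can be much cheaper to control than isotropic ones \cite{pz}, and scaling laws in the number and distance of the targets \cite{kss,ks}. To our knowledge, it does not identify the best topology for target control, or the number of targets that can be controlled within a given time and a given range of states.

We answer both questions for first-order agents. Suppose that every weighted in-degree is at most $d$ and that the system starts from zero. The \emph{target capacity} is the largest number of followers that can be steered to every point of the unit cube at time $T$ with overshoot at most $U$. The maximum is over all topologies of a given class, with any number of agents. We prove that $l$ disjoint directed paths are exactly optimal among all directed weighted topologies. For fixed $U>1$ and $dT\to\infty$, we then prove that the directed and undirected capacities satisfy
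\begin{equation}\label{main}
P_{\rm dir}\sim \frac{2}{\Delta_U}\,l\sqrt{dT},\qquad
P_{\rm und}\sim \frac{\sqrt2}{3\Delta_U}\,l\,(\log dT)^{3/2},
\end{equation}
uniformly in $l$. Here $\Delta_U$ is the width of the centered interval in which a standard Brownian motion stays for unit time with probability $1/U$. Thus $k$ targets per leader require a horizon of order $k^2/d$ on the best directed topology, and a horizon exponential in $k^{2/3}$ on every undirected topology.

Several of our tools come from other fields. The exact directed result adapts the total positivity method of Micchelli and Pinkus for $n$-widths \cite{mp}. We also use the best band-limited approximation of the Gaussian, due to Carneiro, Littmann and Vaaler \cite{clv}. The perturbation of jump rates in Section \ref{secund} comes from the theory of thermodynamic uncertainty relations, which bound the variance of currents and passage times by entropy production \cite{gh,ds}. Related nonconcentration bounds for hitting times on graphs, with nearly extremal examples, are due to Norris, Peres and Zhai \cite{npz}. The constant in \eqref{main} requires information on the whole hitting-time law, independent of the size of the graph. We obtain it by an argument modeled on H\'ajek's convolution theorem in statistics \cite{hajek}.

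Section \ref{secprep} contains the model and the basic lemmas. Sections \ref{secdir} and \ref{secund} treat directed and undirected topologies, and Section \ref{secsec} treats second-order agents. Examples are given in Section \ref{secex}, and Section \ref{seccon} concludes the paper.

\section{Preparatory Knowledge}\label{secprep}
Let $\mathcal G$ be a finite weighted graph with node set $\V$, weights $a_{ij}\ge0$, $a_{ii}=0$, and Laplacian $L$. The weight $a_{ij}$ belongs to the edge from $j$ to $i$, and $d_i=\sum_j a_{ij}$ is the degree of $i$. The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$. The leader set $\V_L$ has $l$ nodes, the follower set is $\V_F=\V\setminus\V_L$, and the target set $\V_T\subseteq\V_F$ has $p$ nodes. As in \cite{ji}, the system is
\begin{equation}\label{sys}
\dot x=-Lx+Bu,\qquad y=Hx,
\end{equation}
where $B$ gives each leader its own input and $H$ selects the target states. A follower is \emph{$\delta$-reachable} if a shortest path to it from $\V_L$ has $\delta$ intermediate nodes. Logarithms are natural.

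\begin{definition}
The \emph{overshoot} $\Ov$ of system \eqref{sys} on $[0,T]$ is the infimum of the numbers $U$ with the following property: every $y(T)\in[-1,1]^p$ can be reached from $x(0)=0$ by an integrable input, with $|x_i(s)|\le U$ for all $i\in\V$ and $s\le T$.
\end{definition}

\begin{definition}
The \emph{target capacity} $P_{\rm dir}(l,T,U)$ is the largest $p$ for which some graph with all $d_i\le1$, some $l$ leaders and some $p$ targets give $\Ov\le U$. The capacity $P_{\rm und}(l,T,U)$ is defined in the same way for undirected graphs.
\end{definition}

A degree bound $d$ is reduced to $1$ by replacing $T$ with $dT$. So we assume $d_i\le1$ for all nodes, including the leaders.

Let $L_F$ be the principal submatrix of $L$ on $\V_F$, and let $b_\ell=(a_{i\ell})_{i\in\V_F}$ for $\ell\in\V_L$. The impulse responses are
\[
h_{i\ell}(s)=(e^{-L_Fs}b_\ell)_i .
\]
Consider the walk that starts at $i$ and jumps from $v$ to $w$ at rate $a_{vw}$. Then $h_i=(h_{i\ell})_\ell$ is the joint density of the place and time at which it first meets $\V_L$. In particular, $h_i\ge0$ and its total mass is at most $1$.

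We write $\|\cdot\|$ for the $L^1$ norm of a function, summed over the leaders when there are several. Put
\[
\beta(f_1,\ldots,f_p)=\min_{\|q\|_1=1}\Big\|\sum_i q_if_i\Big\|.
\]
This number changes by at most $\gamma$ if each $f_i$ is moved by at most $\gamma$ in norm. It does not decrease when functions are removed. In changes of variable we always transform the $f_i$ as densities, which preserves norms and $\beta$.

\begin{lemma}\label{dual}
$\Ov=1/\beta$, where $\beta=\beta(h_i:i\in\V_T)$ is computed on $\V_L\times[0,T]$.
\end{lemma}
\begin{proof}
Every follower satisfies $x_i(t)=\sum_\ell\int_0^t h_{i\ell}(s)x_\ell(t-s)\,ds$. Hence a bound on the leaders is also a bound on the followers. Any $C^1$ leader trajectories starting at zero are produced by $u_\ell=\dot x_\ell+(Lx)_\ell$. Therefore the outputs reachable with bound $U$ form a convex set with support function $U\|\sum q_ih_i\|$. The cube has support function $\|q\|_1$. So the set contains the cube if $U\beta>1$, and only if $U\beta\ge1$.
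\end{proof}

\begin{lemma}\label{count}
Suppose that $h_i=f_i+e_i+e_i'$ for $i=1,\ldots,p$, where the $f_i$ span a space of dimension at most $N<p$, and
\[
\|e_i\|\le\theta,\qquad e_i'\ge0,\qquad \|e_i'\|\le1,\qquad \|\max_i e_i'\|\le S.
\]
Then $\beta=\beta(h_1,\ldots,h_p)$ satisfies $(\beta-\theta)(p-N)\le\sqrt{pS}$. In particular, $\beta\le\theta$ if all $e_i'=0$.
\end{lemma}
\begin{proof}
Assume $\beta>\theta$. Let $\Pi$ be the orthogonal projection onto $\{q:\sum q_if_i=0\}$, and let $q=\Pi\xi$ with $\xi$ a standard Gaussian vector. Then $(\beta-\theta)\|q\|_1\le\|\sum q_ie_i'\|$. With $c=\sqrt{2/\pi}$, we have
\[
\EE\|q\|_1=c\sum_i\sqrt{\Pi_{ii}}\ge c\operatorname{tr}\Pi\ge c(p-N).
\]
Since $\sum_i (e_i')^2\le(\max_i e_i')\sum_i e_i'$, the Cauchy--Schwarz inequality gives
\[
\EE\Big\|\sum_i q_ie_i'\Big\|\le c\Big\|\Big(\sum_i(e_i')^2\Big)^{1/2}\Big\|\le c\sqrt{Sp}.\qedhere
\]
\end{proof}

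\begin{definition}
Continuous integrable functions $f_1,\ldots,f_k$ on an open interval form an \emph{ordered system} if, for all $s_1<\cdots<s_k$, every minor of $[f_j(s_m)]$ is positive.
\end{definition}

By the positivity of generalized Vandermonde determinants, integrable functions $w(s)e^{\lambda_js}$ with continuous $w>0$ and increasing $\lambda_j$ form an ordered system. The same holds for $w(s)s^{\lambda_j}$ on an interval of positive numbers.

\begin{lemma}\label{alt}
Let $f_1,\ldots,f_k$ be an ordered system, and put $\beta=\beta(f_1,\ldots,f_k)$.
\begin{enumerate}
\item If $|\sigma|\le1$ and $(-1)^j\int f_j\sigma\ge b>0$ for all $j$, then $\beta\ge b$. If one of these inequalities is strict, then $\beta>b$.
\item There is a function $\sigma$ with values $\pm1$ and exactly $k-1$ sign changes such that $\int f_j\sigma=(-1)^j\beta$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
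The compact convex set $Z=\{(\int f_j\sigma)_j:|\sigma|\le1\}$ has support function $\|\sum q_jf_j\|$. So $\beta>0$ is the largest number with $\beta[-1,1]^k\subseteq Z$.

Let $y\in Z$ satisfy $(-1)^jy_j\ge b$, and take $c\ge1$ with $cy\in\partial Z$. Then $cy$ is attained by $\sigma'=\sgn\sum q_jf_j$ for a supporting vector $q\ne0$. The sum has at most $k-1$ zeros. Hence the interval splits into consecutive intervals $I_1,\ldots,I_k$ on which $\sigma'$ takes constant values $\varsigma_m=\pm1$.

By multilinearity, every minor of $G=[\int_{I_m}f_j]$ is positive. Thus $(-1)^{j+m}(G^{-1})_{mj}>0$. From $\varsigma=cG^{-1}y$ we get
\[
\varsigma_m=(-1)^m,\qquad c\sum_j|(G^{-1})_{mj}|\,|y_j|=1 .
\]
So $\|G^{-1}\|_\infty\le1/b$, strictly if $c>1$ or some $|y_j|>b$. Step functions on the $I_m$ show that $\beta\ge1/\|G^{-1}\|_\infty$. This proves 1). For 2), take $y_j=(-1)^j\beta$. Then $c>1$ would give $\beta>\beta$, so $\sigma'$ is the required function.
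\end{proof}

Let $\varphi$ be the standard normal density, and put $\varphi_m(x)=\varphi(x-m)$. Define
\begin{equation}\label{theta}
\Theta(\Delta)=\int\varphi(x)\sgn\cos\frac{\pi x}{\Delta}\,dx
=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\exp\Big(-\frac{(2j+1)^2\pi^2}{2\Delta^2}\Big).
\end{equation}
This is the classical series for the probability that a standard Brownian motion stays in $[-\Delta/2,\Delta/2]$ up to time $1$. So $\Theta$ increases strictly and continuously from $0$ to $1$. For $U>1$, define $\Delta_U$ by
\[
\Theta(\Delta_U)=1/U .
\]

\begin{lemma}[{\cite[Theorem 1]{clv}}, rescaled]\label{clv}
There is a real integrable function $\psi$, with Fourier transform supported in $[-\pi/\Delta,\pi/\Delta]$, such that $\|\varphi-\psi\|=\Theta(\Delta)$.
\end{lemma}

\begin{lemma}\label{gauss}
Let $\Delta,\gamma>0$.
\begin{enumerate}
\item Every finite subfamily of $\{\varphi_{j\Delta}:j\in\mathbb Z\}$ has $\beta\ge\Theta(\Delta)$ on $\mathbb R$.
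\item There is $C=C(\Delta,\gamma)$ such that, for every bounded interval $I$, some subspace $E\subset L^1(I)$ of dimension at most $(1+\gamma)|I|/\Delta+C$ satisfies
\begin{equation}\label{cover}
\dist(\varphi*\mu,E)\le\Theta(\Delta)\int_I\varphi*\mu+\gamma\,\mu(\mathbb R)
\end{equation}
for all finite positive measures $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1), apply Lemma \ref{alt} to consecutive indices with $\sigma=\pm\sgn\cos(\pi x/\Delta)$.

For 2), the distance to $E$ is a seminorm, so it suffices to treat each $\varphi_m$. Put $\Delta'=\Delta/(1+\gamma)$. Choose a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-\pi/\Delta,\pi/\Delta]$ and is supported in $(-\pi/\Delta',\pi/\Delta')$. Every translate $F$ of the function $\psi$ in Lemma \ref{clv} satisfies $F=F*\chi$. Hence $\sum_j|F(j\Delta')|$ is bounded uniformly over the translates, and Poisson summation gives
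\[
F=\Delta'\sum_jF(j\Delta')\chi(\cdot-j\Delta').
\]
For large $R=R(\Delta,\gamma)$, the terms with $\dist(j\Delta',I)>R$ contribute at most $\gamma/2$ in $L^1(I)$. Put the remaining translates of $\chi$ into $E$. Then $\dist(\varphi_m,E)\le\Theta(\Delta)+\gamma/2$ for every $m$.

Take $R$ so large that also $\int_{|x|>R}\varphi\le\gamma/2$. If $m$ is farther than $R$ from both ends of $I$, then $\int_I\varphi_m$ is at least $1-\gamma/2$ or at most $\gamma/2$. In both cases \eqref{cover} holds. The other values of $m$ have a $\gamma$-net of bounded size. Add the corresponding Gaussians to $E$, and use $\|\varphi_m-\varphi_{m'}\|\le|m-m'|$.
\end{proof}

\section{Target Capacity under Directed Weighted Topology}\label{secdir}
Consider a directed path with unit weights that starts at a leader. Its $\delta$-reachable node has impulse response
\[
K_\delta(s)=e^{-s}s^\delta/\delta!,\qquad\delta=0,1,2,\ldots
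\]
On the interval $(0,T)$, define
\begin{equation}\label{betak}
\beta_k(T)=\max_{\delta_1<\cdots<\delta_k}\beta(K_{\delta_1},\ldots,K_{\delta_k}).
\end{equation}
The maximum exists, since each value is positive and $\|K_\delta\|\to0$ as $\delta\to\infty$.

\begin{proposition}\label{width}
There is a subspace $E\subset L^1(0,T)$ of dimension $k-1$ such that $\dist(K_\delta,E)\le\beta_k(T)$ for every $\delta$.
\end{proposition}
\begin{proof}
Take maximizing indices $\delta_j$ and the function $\sigma$ of Lemma \ref{alt}, part 2). Define $K_\nu$ for real $\nu\ge0$ by linear interpolation between consecutive integers, and put $c(\nu)=\int_0^TK_\nu\sigma$. Then $c(\delta_j)=(-1)^j\beta_k(T)$.

We first show that $|c(\delta)|\le\beta_k(T)$ for every integer $\delta$. Otherwise, insert $\delta$ into the list $\delta_1,\ldots,\delta_k$. Delete a neighbor at which $c$ has the same sign or, if there is none, the index at the opposite end. The signs of $c$ on the new list alternate. By the strict case of Lemma \ref{alt}, applied to $\pm\sigma$, this list has a larger value of $\beta$. This is a contradiction.

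Choose $\nu_j\in(\delta_j,\delta_{j+1})$ with $c(\nu_j)=0$, and let $E$ be the span of $K_{\nu_1},\ldots,K_{\nu_{k-1}}$. The polynomials $e^sK_{\nu_j}(s)$ have distinct degrees, so $\dim E=k-1$.

Fix an integer $\delta$. No two of $\delta,\nu_1,\ldots,\nu_{k-1}$ lie strictly between the same consecutive integers. Expand a combination of the corresponding $k$ functions in increasing order of index. Apart from the factor $e^{-s}$, we obtain monomials with nondecreasing exponents, whose coefficients change sign at most $k-1$ times. Collecting equal powers creates no further sign changes. By Descartes' rule, a nonzero combination has at most $k-1$ positive zeros, counted with multiplicity. In the same way, a nonzero element of $E$ has at most $k-2$.

Consequently some $f\in E$ agrees with $K_\delta$ at the $k-1$ switching points of $\sigma$. Unless $K_\delta=f$, these are the only positive zeros of $K_\delta-f$, and they are simple. So $(K_\delta-f)\sigma$ has constant sign. Since $\int f\sigma=0$,
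\[
\|K_\delta-f\|=\Big|\int_0^T(K_\delta-f)\sigma\Big|=|c(\delta)|\le\beta_k(T).\qedhere
\]
\end{proof}

\begin{theorem}\label{exact}
For every $T>0$ and every directed weighted topology with degrees at most $1$, $l$ leaders and $p$ targets,
\[
\Ov\ge 1/\beta_{\lceil p/l\rceil}(T).
\]
Equality is attained by $l$ disjoint directed paths with unit weights. In particular, $P_{\rm dir}(l,T,U)=l\,P_{\rm dir}(1,T,U)$.
\end{theorem}
\begin{proof}
The matrix $Q=I-L_F$ is nonnegative, and $e^{-L_Fs}=\sum_\delta K_\delta(s)Q^\delta$. Thus
\[
h_{i\ell}=\sum_\delta w_{i\ell\delta}K_\delta,\qquad w_{i\ell\delta}=(Q^\delta b_\ell)_i\ge0 .
\]
Since $\sum_\ell b_\ell=(I-Q)\mathbf1$, telescoping gives $\sum_{\ell,\delta}w_{i\ell\delta}\le1$.

Let $k=\lceil p/l\rceil$. By Proposition \ref{width}, every $h_i$ is within $\beta_k(T)$ of the space $E^l$, whose dimension is $l(k-1)<p$. Lemmas \ref{dual} and \ref{count} give the inequality. For equality, give each leader its own path, and place at most $k$ targets on it, at maximizing indices of \eqref{betak}. The value of $\beta$ for a disjoint union is the least value among its parts.
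\end{proof}

\begin{theorem}\label{dir}
For fixed $U>1$ and $T\to\infty$, uniformly in $l$,
\[
P_{\rm dir}(l,T,U)=(1+o(1))\,\frac{2l\sqrt T}{\Delta_U}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{exact}, it suffices to consider one path. In the variable $x=2\sqrt s$, the density $K_\delta$ becomes $\tilde K_\delta(x)=(x/2)K_\delta(x^2/4)$ for $x>0$. Stirling's formula gives $\tilde K_\delta(2\sqrt\delta+x)\to\varphi(x)$ for each $x$. By Scheff\'e's lemma,
\begin{equation}\label{erl}
\|\tilde K_\delta-\varphi_{2\sqrt\delta}\|_{L^1(\mathbb R)}\to0\qquad(\delta\to\infty).
\end{equation}

(Lower bound). Fix $\Delta>\Delta_U$, and select the $\delta_j$-reachable nodes with
\begin{equation}\label{squares}
\delta_j=\lfloor(j\Delta/2)^2\rfloor,\qquad R\le j\Delta\le2\sqrt T-R .
\end{equation}
If the constant $R$ is large, each $\tilde K_{\delta_j}\mathbf 1_{[0,2\sqrt T]}$ is within $\Theta(\Delta)-1/U$ of $\varphi_{j\Delta}$, by \eqref{erl}. Lemma \ref{gauss} gives $\beta\ge1/U$. There are $2\sqrt T/\Delta-O(1)$ targets.

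(Upper bound). Fix $\Delta<\Delta_U$ and $\gamma>0$ with $\Theta(\Delta)+2\gamma<1/U$. Take the space $E$ of Lemma \ref{gauss} for $I=[0,2\sqrt T]$. Add the finitely many $\tilde K_\delta$ for which the norm in \eqref{erl} exceeds $\gamma$. The resulting space has dimension $N\le2(1+\gamma)\sqrt T/\Delta+O(1)$ and is within $\Theta(\Delta)+2\gamma$ of every $\tilde K_\delta$. By Lemma \ref{count}, $\beta_{N+1}(T)<1/U$.

Letting $\gamma\to0$ and $\Delta\to\Delta_U$ completes the proof.
\end{proof}

\begin{remark}
By \cite[Corollary 1]{ji}, targets with distinct values of $\delta$ are always controllable. Formula \eqref{squares} is the counterpart of that selection rule for bounded states: on the optimal topology, the values of $\delta$ should grow like squares. A larger range of states helps very little, since \eqref{theta} gives $1/\Delta_U\sim\sqrt{2\log U}/\pi$ as $U\to\infty$.
\end{remark}

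\section{Target Capacity under Undirected Weighted Topology}\label{secund}
In this section all graphs are undirected. The role of $2\sqrt s$ is played by
\[
\Psi(s)=\frac{\sqrt2}{3}(\log s)^{3/2},\qquad\text{which satisfies}\qquad s\Psi'(s)=\sqrt{\tfrac12\log s}\quad(s\ge1).
\]
For $0<s<1$, put $\Psi(s)=-\Psi(1/s)$. We begin with the construction.

\begin{proposition}\label{funnel}
For fixed $U>1$, $P_{\rm und}(l,T,U)\ge(1-o(1))\,l\,\Psi(T)/\Delta_U$ as $T\to\infty$, uniformly in $l$.
\end{proposition}
\begin{proof}
Disjoint copies reduce the claim to $l=1$. Fix $\Delta>\Delta_U$ and $0<c<1$. Choose $\vartheta\in(0,1)$ so close to $1$ that
\[
c'=c^2\,\frac{(1+\vartheta)\log(1/\vartheta)}{2(1-\vartheta)}<1 .
\]
Let $n_1=1$ and $n_{k+1}=\lceil n_k/\vartheta\rceil$. Then $n_k/n_{k+1}\le\vartheta$, $n_k/n_{k+1}\to\vartheta$, and $n_k=O(\vartheta^{-k})$.

A \emph{funnel} with parameters $(m,r)$ has layers of sizes $n_1,\ldots,n_m$. Each node of layer $k$ is joined to each node of layer $k+1$ with weight $r/n_{k+1}$. Each node of layer $m$ is joined to the leader with weight $r$. The target is the node in layer $1$. The followers have degree at most $2r$, and the funnel adds $rn_m$ to the degree of the leader.

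The layer of the walk is a birth--death chain. It moves up at rate $r$, and down from layer $k\ge2$ at rate $rn_{k-1}/n_k$. So the impulse response is the density of $S_m/r$, where $S_m$ is the sum of the $m$ independent passage times from one layer to the next when $r=1$. These times are stochastically dominated by, and converge in law to, the time needed to gain one level by the walk on $\mathbb Z$ with rates $1$ and $\vartheta$. The latter has all moments, mean $1/(1-\vartheta)$, and variance $(1+\vartheta)/(1-\vartheta)^3$. By Lyapunov's theorem,
\[
\kappa_m\Big(\frac{S_m}{\EE S_m}-1\Big)\Rightarrow N(0,1),\qquad\kappa_m^2=m\,\frac{1-\vartheta}{1+\vartheta}.
\]
The passage time of a birth--death chain started at its reflecting end is a sum of independent exponential variables, so its density is log-concave \cite{keilson}. Weak convergence of log-concave densities to a density implies convergence in $L^1$ \cite[Proposition 2]{cs}. Hence the densities above converge to $\varphi$ in $L^1$.

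Define $t_j$ by $c\Psi(t_j)=j\Delta$. Let the $j$-th funnel have parameters
\[
m_j=\Big\lfloor\frac{c^2(1+\vartheta)}{2(1-\vartheta)}\log t_j\Big\rfloor,\qquad r_j=\frac{\EE S_{m_j}}{t_j}.
\]
Then $\kappa_{m_j}\sim ct_j\Psi'(t_j)$. So the maps $z\mapsto c\Psi(t_j(1+z/\kappa_{m_j}))-j\Delta$ converge to the identity in $C^1$ on compact sets. In the variable $x=c\Psi(s)$, the $j$-th impulse response therefore differs from $\varphi_{j\Delta}$ by $o(1)$ in $L^1(\mathbb R)$ as $j\to\infty$.

Moreover, $r_jn_{m_j}=O(t_j^{c'-1}\log t_j)$. This is summable, because $\log t_j$ is proportional to $j^{2/3}$. Attach to the leader all funnels with $R\le j\Delta\le c\Psi(T)-R$. For a large constant $R$, all degrees are at most $1$, and Lemma \ref{gauss} gives $\beta\ge1/U$ on $[0,T]$ as in Theorem \ref{dir}. There are $c\Psi(T)/\Delta-O(1)$ targets. Let $c\to1$ and $\Delta\to\Delta_U$.
\end{proof}

For the converse, we show that no undirected graph produces sharper responses than these funnels. Fix a follower $i$ and a large time $t$. Up to the end of Proposition \ref{conv}, the symbols $O$ and $o$ refer to $t\to\infty$ and are uniform over the graph, the leader set and $i$.

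We first pass to a set of nodes whose size is polynomial in $t$. Let $\bar\rho_v(s)=(e^{-L_Fs})_{iv}$, extended by zero on $\V_L$. By symmetry, $\frac{d}{ds}\bar\rho_v=\sum_wa_{vw}(\bar\rho_w-\bar\rho_v)$ on $\V_F$. Put
\[
\zeta=\frac1{t\log t},\qquad\Omega=\Big\{v:\max_{s\le t}\bar\rho_v(s)>\zeta\Big\}.
\]
Since $\|\frac{d}{ds}\bar\rho\|_1\le2$, we have $|\Omega|\le(1+2t)/\zeta$. The set $\Omega$ contains $i$. It is connected, because on a component without $i$ the maximum principle would give $\bar\rho\le\zeta$.

Let $X$ be the walk from $i$. Let $\tau$ be the time at which it leaves $\Omega$, and $J$ the node to which it then jumps. Write $\rho_v(s)$ for the probability that $X_s=v$ and $s<\tau$. This is positive for $v\in\Omega$ and $s>0$, and zero for $v\notin\Omega$. Let $k_v=\sum_{w\notin\Omega}a_{vw}\le1$ be the exit rate.

On $\V_L\times(0,\infty)$, the pair $(J,\tau)$ has density $h^\Omega_\ell=\sum_va_{v\ell}\rho_v$. The maximum principle gives $0\le\bar\rho-\rho\le\zeta$ on $[0,t]$. Each leader has degree at most $1$, so
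\begin{equation}\label{local}
0\le h_{i\ell}-h^\Omega_\ell\le\zeta\quad\text{on }[0,t].
\end{equation}

Next we perturb the walk. For $v\in\Omega$ and $w\in\V$, put
\[
g_{vw}(s)=\frac{\rho_v(s)-\rho_w(s)}{\rho_v(s)+\rho_w(s)}\in[-1,1],\qquad
\mathcal I(s)=\int_0^s\sum_{v,w}a_{vw}\rho_vg_{vw}^2 .
\]
Unless stated otherwise, double sums run over $v\in\Omega$ and $w\in\V$. For $|\epsilon|\le1/2$ and $c=1+\epsilon$, consider three laws of a walk from $i$, stopped on leaving $\Omega$ or at time $2t$:
\[
\PP:\ \text{rates }a_{vw},\qquad
\PP_\epsilon:\ \text{rates }a_{vw}(1+\epsilon g_{vw}(cs)),\qquad
\QQ_\epsilon:\ \text{rates }a_{vw}(1+\epsilon g_{vw}(s)).
\]
Expectations are taken under $\PP$, and $D$ denotes relative entropy.

\begin{lemma}\label{tilt}
The following statements hold.
\begin{enumerate}
\item Under $\PP_\epsilon$, the pair $(J,c\tau)$ has density $h^\Omega$ on $\V_L\times(0,t]$.
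\item $\mathcal I(3t)=O(\log t)$.
\item $D(\PP_\epsilon\|\PP)=O(\epsilon^2\log t)$ and $D(\PP_\epsilon\|\QQ_\epsilon)=O(\epsilon^4\log t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Write $\tilde\rho(s)=\rho(cs)$ and $\tilde g(s)=g(cs)$. For $v,w\in\Omega$,
\[
\tilde\rho_w(1+\epsilon\tilde g_{wv})-\tilde\rho_v(1+\epsilon\tilde g_{vw})=c(\tilde\rho_w-\tilde\rho_v).
\]
Exit rates are multiplied by $c$. Hence $\tilde\rho$ solves the forward equation of $\PP_\epsilon$, and $(J,\tau)$ has density $c\,h^\Omega_\ell(cs)$.

2) Let $\mathcal E=\sum_{\{v,w\}\subset\Omega}a_{vw}(\rho_v-\rho_w)\log(\rho_v/\rho_w)$. The logarithmic mean is at most the arithmetic mean, and $\int\sum_vk_v\rho_v\le1$. Therefore $\mathcal I(s)\le1+\frac12\int_0^s\mathcal E$. Differentiating the entropy gives
\[
\int_0^s\mathcal E\le\sum_v\rho_v(s)\log\frac1{\rho_v(s)}+\int_0^s\sum_vk_v\rho_v\log\frac1{\rho_v}\le\log\big(|\Omega|(1+s)\big).
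\]
The last step is Jensen's inequality, since $\sum_v\rho_v(s)+\int_0^s\sum_vk_v\rho_v=1$. The bound on $|\Omega|$ now proves 2).

3) The relative entropy of two jump processes with rates $r,r'$ is the expected time integral of $\sum(r\log(r/r')-r+r')$, and each term is at most $(r-r')^2/r'$. Put $\tilde{\mathcal I}=\int_0^{2t}\sum a_{vw}\tilde\rho_v\tilde g_{vw}^2\le2\mathcal I(3t)$. Then $D(\PP_\epsilon\|\PP)\le\epsilon^2\tilde{\mathcal I}$, and
\begin{equation}\label{kl}
D(\PP_\epsilon\|\QQ_\epsilon)\le2\epsilon^2\int_0^{2t}\sum_{v,w}a_{vw}\tilde\rho_v(\tilde g_{vw}-g_{vw})^2 .
\end{equation}

Let $r_v=\tilde\rho_v/\rho_v$ on $\Omega$ and $r_v=1$ elsewhere, and put $\xi_{vw}=\log(r_v/r_w)$. Consider
\[
\mathcal H(s)=\sum_{v\in\Omega}(\tilde\rho_v\log r_v-\tilde\rho_v+\rho_v)\ge0 .
\]
As $s\to0$, $\rho_v(s)$ is asymptotic to a positive multiple of a power of $s$. So each $r_v$ has a positive limit, $r_i\to1$, and $\mathcal H(0+)=0$. Differentiation gives
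\[
\dot{\mathcal H}=-\sum_{v,w}a_{vw}\tilde\rho_v\big(\xi_{vw}-1+e^{-\xi_{vw}}+\epsilon\tilde g_{vw}\xi_{vw}\big).
\]
Here we used $\sum a_{vw}\tilde\rho_v\xi_{vw}=\sum a_{vw}\tilde\rho_v\tilde g_{vw}\xi_{vw}$, which follows by pairing $(v,w)$ with $(w,v)$ inside $\Omega$.

Put $\omega(\xi)=|\xi|-1+e^{-|\xi|}\le\xi-1+e^{-\xi}$. For $0\le b\le1$,
\[
\sup_\xi\big(b|\xi|-\omega(\xi)\big)=b+(1-b)\log(1-b)\le b^2 .
\]
Taking $b=2|\epsilon\tilde g|$ gives $|\epsilon\tilde g\xi|\le\frac12\omega(\xi)+2\epsilon^2\tilde g^2$. Integrating $\dot{\mathcal H}$, we obtain
\[
\int_0^{2t}\sum_{v,w}a_{vw}\tilde\rho_v\,\omega(\xi_{vw})\le4\epsilon^2\tilde{\mathcal I}.
\]
For $w\in\Omega$ we have $g_{vw}=\tanh(\frac12\log(\rho_v/\rho_w))$, so $(\tilde g-g)^2\le\min(\xi^2/4,4)\le2\omega(\xi)$. For $w\notin\Omega$ we have $\tilde g=g=1$. Thus the right side of \eqref{kl} is at most $16\epsilon^4\tilde{\mathcal I}$.
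\end{proof}

Let $V=\sum g^2$, summed over the jumps of the stopped walk, where a jump from $v$ to $w$ at time $s$ has $g=g_{vw}(s)$. Let
\[
\mathcal B=\{\tau\le2t,\ \rho_{X_{\tau-}}(\tau)>\zeta\}.
\]
The next lemma is the source of the sharp constant.

\begin{lemma}\label{info}
For every fixed $b>1/2$, $\PP(\mathcal B\cap\{V>b\log t\})=o(1)$.
\end{lemma}
\begin{proof}
Let $0<\lambda<1$ and $\alpha=\frac23\lambda(1-\lambda)2^{-\lambda}$. We claim that, for $\eta>0$ and $g=(1-\eta)/(1+\eta)$,
\begin{equation}\label{scalar}
f(\eta):=\lambda+(1-\lambda)\eta-\eta^{1-\lambda}\ge\alpha g^2(1+2\eta^{1-\lambda}).
\end{equation}
Put $m_1=(2+\eta)/3$ and $m_2=(1+2\eta)/3$. We have $f(1)=f'(1)=0$, and $f''$ is convex. Taylor's formula and Jensen's inequality give $f(\eta)\ge\frac12(\eta-1)^2f''(m_1)$. Also $(\eta-1)^2=g^2(m_1+m_2)^2\ge4g^2m_1m_2$, and $m_1\le2m_2$. Hence $f(\eta)\ge3\alpha g^2m_2^{1-\lambda}$. Concavity of the power gives \eqref{scalar}.

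For $s\le\tau$, let $A_s=\int_0^s\sum_{w\in\Omega}a_{Xw}g_{Xw}^2$, and define
\[
W_s=e^{\alpha A_s}\prod(1+2\alpha g^2),\qquad N_s=e^{-\alpha A_s}\prod(1+\alpha g^2).
\]
The products run over the jumps within $\Omega$ up to time $s$. The stopped process $N$ is a likelihood ratio and has mean $1$. The functions $\phi_v(s)=\EE[W_s;X_s=v,\,s<\tau]$ solve
\[
\dot\phi_v=\sum_{w\in\Omega}a_{vw}\big[(1+2\alpha g_{vw}^2)\phi_w-(1-\alpha g_{vw}^2)\phi_v\big]-k_v\phi_v .
\]
By \eqref{scalar} with $\eta=\rho_w/\rho_v$, the vector $\rho^{1-\lambda}$ is a supersolution. It has the same initial value, and the coefficients are bounded and nonnegative off the diagonal. Therefore $\phi\le\rho^{1-\lambda}$, and
\[
\EE[W_\tau;\mathcal B]=\int_0^{2t}\sum_vk_v\phi_v\mathbf1_{\{\rho_v>\zeta\}}\le\zeta^{-\lambda}\int_0^{2t}\sum_vk_v\rho_v\le\zeta^{-\lambda}.
\]
On $\mathcal B$ we have $W_\tau N_\tau\ge\prod(1+3\alpha g^2)\ge(1+3\alpha)^{V-1}$. The Cauchy--Schwarz and Markov inequalities give
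\[
\PP(\mathcal B\cap\{V>b\log t\})\le\zeta^{-\lambda/2}(1+3\alpha)^{-(b\log t-1)/2}.
\]
Since $\log(1+3\alpha)/\lambda\to2$ as $\lambda\to0$, we can fix $\lambda$ with $b\log(1+3\alpha)>\lambda$. The bound then tends to zero.
\end{proof}

We can now prove the convolution theorem. Apart from a part of small mass and a part of small height, every impulse response is a mixture of Gaussians in logarithmic time.

\begin{proposition}\label{conv}
For every $\gamma\in(0,1)$ there is $t_0$ with the following property. Let $t\ge t_0$ and $\kappa=\sqrt{\frac{1+\gamma}2\log t}$. For every undirected graph with degrees at most $1$, every leader set and every follower $i$,
\[
h_i=\hat h+e+e'\quad\text{on }\V_L\times(0,t],
\]
where
\begin{enumerate}
\item in the variable $x=\kappa\log s$, each $\hat h_\ell$ is the restriction of $\varphi*\mu_\ell$, with $\mu_\ell\ge0$ and $\sum_\ell\mu_\ell(\mathbb R)\le2$;
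\item $\|e\|\le\gamma$;
\item $0\le e'\le\min(h_i,3/t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M=\sum_{\rm jumps}g-\int_0^{\tau\wedge2t}\sum_wa_{Xw}g_{Xw}$. This compensated sum satisfies $\EE M^2=\mathcal I(2t)=O(\kappa^2)$. Define
\[
\mathcal A=\{\tau\le2t,\ V\le(1-\gamma/4)\kappa^2,\ |M|\le\kappa^{9/8}\}.
\]
Since $(1-\gamma/4)(1+\gamma)>1$, Lemma \ref{info} and Chebyshev's inequality give $\PP(\mathcal B\setminus\mathcal A)=o(1)$.

\emph{Step 1: the likelihood ratio.} For $|z|\le\kappa^{1/4}$, put $c=e^{z/\kappa}$ and $\epsilon=c-1$. The likelihood ratio of jump processes gives
\[
\log\frac{d\QQ_\epsilon}{d\PP}=\epsilon M+\sum_{\rm jumps}\big(\log(1+\epsilon g)-\epsilon g\big)=\epsilon M-\frac{\epsilon^2V}2+O(|\epsilon|^3V).
\]
Hence, uniformly on $\mathcal A$ and for these $z$,
\begin{equation}\label{lan}
\frac{d\QQ_\epsilon}{d\PP}=(1+o(1))\Lambda_z,\qquad\Lambda_z=\exp\Big(\frac{zM}\kappa-\frac{z^2V}{2\kappa^2}\Big).
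\end{equation}

\emph{Step 2: the mixture.} Let $\varpi$ be the centered normal density with variance $4/\gamma$. On $\V_L\times\mathbb R$, define the measures
\[
\nu_z(\cdot)=\EE\big[\Lambda_z;\ \mathcal A,\ (J,\kappa\log\tau+z)\in\cdot\,\big],\qquad\nu=\int_{\mathbb R}\nu_z\,\varpi(z)\,dz .
\]
For a fixed path in $\mathcal A$, the function $z\mapsto\varpi(z)\Lambda_z$ is a positive multiple of a normal density with variance $(\gamma/4+V/\kappa^2)^{-1}\ge1$. It is therefore the convolution of $\varphi$ with a positive measure. By Fubini's theorem, each component of $\nu$ has the form $\varphi*\mu_\ell$.

For $|z|>\kappa^{1/4}$ we have $\Lambda_z\le\exp(|z|^{3/2})$ on $\mathcal A$, so these $z$ contribute mass $o(1)$. For the other $z$, the mass of $\nu_z$ is at most $1+o(1)$ by \eqref{lan}. Let $\hat h$ be the density of $\nu$ on $\{x\le\kappa\log t\}$. Then 1) holds for large $t$.

\emph{Step 3: comparison with $h^\Omega$.} For $|z|\le\kappa^{1/4}$, let $Y=d\PP_\epsilon/d\PP$. By Lemma \ref{tilt}, $h^\Omega$ is the density of $(J,c\tau)$ under $\PP_\epsilon$. Split it into three parts, according to the events
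\[
\mathcal A,\qquad\mathcal S=\{\tau\le2t,\ Y\le\log t\}\setminus(\mathcal A\cup\mathcal B),\qquad\mathcal R=\{\tau\le2t\}\setminus(\mathcal A\cup\mathcal S).
\]
Under $\PP$ and outside $\mathcal B$, the density of $(J,\tau)$ at a leader is at most $\zeta$. Hence the part $e_z'$ that comes from $\mathcal S$ is at most $\zeta(\log t)/c\le2/t$.

Now let $z$ range over a fixed compact set. By Lemma \ref{tilt} and Pinsker's inequality, $\PP_\epsilon$ and $\QQ_\epsilon$ differ by $o(1)$ in total variation. By \eqref{lan}, the part that comes from $\mathcal A$ is then within $o(1)$ of the restriction of $\nu_z$. Also $D(\PP_\epsilon\|\PP)=O(1)$, so $\PP_\epsilon(Y>y)=O(1/\log y)$ for $y>1$. For each fixed $y>1$ and large $t$, this gives
\[
\PP_\epsilon(\mathcal R)\le y\,\PP(\mathcal B\setminus\mathcal A)+O(1/\log y).
\]
Thus $\PP_\epsilon(\mathcal R)=o(1)$.

Consequently $h^\Omega-e_z'$ and the restriction of $\nu_z$ differ by $o(1)$ in norm, uniformly on compact sets of $z$. They differ by at most $3$ for all $|z|\le\kappa^{1/4}$. Integrate against $\varpi$, and set
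\[
e'=h_i-h^\Omega+\int_{|z|\le\kappa^{1/4}}e_z'\,\varpi(z)\,dz .
\]
Then $e=h_i-\hat h-e'$ has norm $o(1)$, which proves 2). Statement 3) follows from \eqref{local} and $0\le e_z'\le\min(h^\Omega,2/t)$.
\end{proof}

\begin{theorem}\label{und}
For fixed $U>1$ and $T\to\infty$, uniformly in $l$,
\[
P_{\rm und}(l,T,U)=(1+o(1))\,\frac{\sqrt2\,l\,(\log T)^{3/2}}{3\Delta_U}.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{funnel}. For the upper bound, consider $p$ targets with $\beta\ge1/U$. Fix $\Delta<\Delta_U$, an integer $m\ge1$, and $\gamma>0$ such that
\[
\theta=\Theta(\Delta)+4m\gamma<1/U .
\]
For $j=1,\ldots,m$, let $I_j=(T^{(j-1)/m},T^{j/m}]$. On $I_j$, apply Proposition \ref{conv} with $t=T^{j/m}$. In the corresponding variable $x$, this interval has length
\[
\frac{(\log T)^{3/2}}{m}\sqrt{\frac{(1+\gamma)j}{2m}} .
\]
Let $E_j$ be the space given by Lemma \ref{gauss} for it.

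Since $\hat h\ge0$ and $e'\ge0$, we have $\|\hat h\|_{I_j}\le\|h_i\|_{I_j}+\gamma$. By \eqref{cover}, the restriction of $h_i-e'$ to $I_j$ is within $\Theta(\Delta)\|h_i\|_{I_j}+4\gamma$ of $E_j^l$. On $(0,1]$, take $e'=h_i$, which is at most $1$.

Joining the intervals gives $h_i=f_i+e_i+e_i'$, with $\|e_i\|\le\theta$, $0\le e_i'\le h_i$ and $\|\max_ie_i'\|\le(1+3m)l$. The $f_i$ lie in a space of dimension at most $lN$, where
\[
N=\frac{(1+\gamma)^{3/2}(\log T)^{3/2}}{\sqrt2\,\Delta}\cdot\frac1m\sum_{j=1}^m\sqrt{\frac jm}+mC .
\]
By Lemma \ref{count},
\[
\frac pl\le N+\frac{\sqrt{1+3m}}{1/U-\theta}\sqrt{\frac pl}.
\]
So $p/l\le(1+o(1))N$, uniformly in $l$. Finally, let $\gamma\to0$, then $m\to\infty$, and then $\Delta\to\Delta_U$. The Riemann sum tends to $2/3$.
\end{proof}

\begin{remark}
The upper bound uses only that all degrees are at most $1$, that the weights among followers are symmetric, and that each leader sends out total weight at most $1$. Under these conditions it also covers the common model in which leaders receive no information from followers.
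\end{remark}

\section{Target Capacity of a Second-Order Multiagent System}\label{secsec}
Consider the system
\begin{equation}\label{second}
\ddot x=-Lx+Bu,\qquad y=Hx,\qquad x(0)=\dot x(0)=0,
\end{equation}
with overshoot defined in terms of the positions $x_i$. By \cite[Theorem 3]{ji}, systems \eqref{sys} and \eqref{second} have the same controllable target sets. Their capacities, however, grow at different rates.

\begin{proposition}\label{star}
For every $U>1$ there is $c_U>0$ such that, for large $T$, system \eqref{second} controls at least $c_U(T/\log T)^{2/3}$ targets with overshoot at most $U$, on an undirected star with one leader and degrees at most $1$.
\end{proposition}
\begin{proof}
Let $m=2+\lfloor(5+4\log T)/(U-1)\rfloor$ and $p=\lfloor(T/(4\pi m))^{2/3}\rfloor$. For $p<j\le2p$, join target $j$ to the leader with weight $\omega_j^2$, where $\omega_j=2\pi mj/T$. Then $\sum_j\omega_j^2\le1$. Given $y\in[-1,1]^p$, let the leader follow
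\[
v(s)=w(s)\sum_k\frac{2y_k}{\omega_kT}\sin\omega_k(T-s),\qquad w(s)=1-\cos\frac{2\pi s}T .
\]
This trajectory starts at rest, and $|v|\le1$. We have $x_j(t)=\omega_j\int_0^t\sin(\omega_j(t-s))v(s)\,ds$. Since $m\ge2$, orthogonality gives $x_j(T)=y_j$.

Moreover, $|x_j(t)|\le\omega_j|\int_0^te^{\mathrm i\omega_js}v(s)\,ds|$. Expand the sines into exponentials. The term of frequency zero contributes at most $1$. For the others, integration by parts gives $|\int_0^twe^{\mathrm i\xi s}ds|\le6/|\xi|$. Since $\omega_j/\omega_k\le2$,
\[
|x_j(t)|\le1+\frac2m\Big(\sum_{k\ne j}\frac1{|j-k|}+\sum_k\frac1{j+k}\Big)\le1+\frac{5+4\log p}m\le U.\qedhere
\]
\end{proof}

\section{Illustrative Examples}\label{secex}
\begin{example}\label{ex1}
Consider the seven-node graph of \cite[Example 1]{ji}, with leader $1$ and targets $2$ and $6$. Lemma \ref{dual} needs no degree bound, so we keep the original weights. The impulse responses are $e^{-3s}$ and $e^{-4s}$. On $(0,\infty)$, the function $\sigma$ of Lemma \ref{alt} switches once, at a time $s_*$. With $r=e^{-s_*}$,
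\[
\beta=\frac{2r^3-1}3=\frac{1-2r^4}4 .
\]
Hence $r\approx0.81576$ and $\beta\approx0.02858$. The system is target controllable, but its overshoot exceeds $34$ on every horizon.
\end{example}

\begin{example}
On a directed path, suppose that the $\delta$-reachable and $(\delta+1)$-reachable nodes are both targets. We have $K_\delta-K_{\delta+1}=K_{\delta+1}'$ and $\max K_{\delta+1}\le(2\pi(\delta+1))^{-1/2}$. So $\Ov\ge\sqrt{2\pi(\delta+1)}$ for every $T$.

In contrast, $\Theta(2.3)>1/2$. By \eqref{squares}, there is a constant $R$ such that the targets with $\delta_j=\lfloor(1.15j)^2\rfloor$ and $R\le2.3j\le2\sqrt T-R$ have overshoot at most $2$, however many there are.
\end{example}

\begin{example}
For $U=2$, formula \eqref{theta} gives $\Delta_2\approx2.298$. The leading terms in Theorems \ref{dir} and \ref{und} are about $0.870\,l\sqrt{dT}$ and $0.205\,l(\log dT)^{3/2}$. Asymptotically, doubling the number of targets multiplies $dT$ by $4$ under directed topology. Under undirected topology, it raises $dT$ to the power $2^{2/3}\approx1.59$.
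\end{example}

\section{Conclusion}\label{seccon}
The number of targets that can be controlled with bounded states has been studied for first-order multiagent systems with bounded weighted degrees. Disjoint directed paths have been shown to be optimal for every horizon, overshoot and number of leaders. For fixed overshoot and long horizons, the capacity per leader has been determined together with its leading constant. It grows like $\sqrt{dT}$ under directed topology and like $(\log dT)^{3/2}$ under undirected topology. Second-order agents have been shown to exceed both rates. The exact capacity of high-order and general linear agents, and the undirected capacity when $U$ grows with $T$, are left for future research.

\begin{thebibliography}{99}
\bibitem{tanner} H. G. Tanner, ``On the controllability of nearest neighbor interconnections,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2004.
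\bibitem{rahmani} A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, ``Controllability of multi-agent systems from a graph-theoretic perspective,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.
\bibitem{zhang} S. Zhang, M. Cao, and M. K. Camlibel, ``Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{gao} J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barab\'asi, ``Target control of complex networks,'' \emph{Nat. Commun.}, vol. 5, 2014.
\bibitem{waarde} H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, ``A distance-based approach to strong target control of dynamical networks,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{hao} Y. Hao, Q. Wang, Z. Duan, and G. Chen, ``Target controllability of networked LTI systems,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol. 9, 2022.
\bibitem{ji} Y. Ji, Z. Ji, Y. Liu, and C. Lin, ``Target controllability of multiagent systems under directed weighted topology,'' arXiv:2302.05135, 2023.
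\bibitem{sun} J. Sun and A. E. Motter, ``Controllability transition and nonlocality in network control,'' \emph{Phys. Rev. Lett.}, vol. 110, 2013.
\bibitem{pzb} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{olshevsky} A. Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic capacity,'' \emph{Syst. Control Lett.}, vol. 96, 2016.
\bibitem{pz} F. Pasqualetti and S. Zampieri, ``On the controllability of isotropic and anisotropic networks,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2014.
\bibitem{kss} I. Klickstein, A. Shirin, and F. Sorrentino, ``Energy scaling of targeted optimal control of complex networks,'' \emph{Nat. Commun.}, vol. 8, 2017.
\bibitem{ks} I. Klickstein and F. Sorrentino, ``Control distance and energy scaling of complex networks,'' arXiv:1808.07146, 2018.
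\bibitem{mp} C. A. Micchelli and A. Pinkus, ``Total positivity and the exact $n$-width of certain sets in $L^1$,'' \emph{Pacific J. Math.}, vol. 71, 1977.
\bibitem{clv} E. Carneiro, F. Littmann, and J. D. Vaaler, ``Gaussian subordination for the Beurling--Selberg extremal problem,'' \emph{Trans. Amer. Math. Soc.}, vol. 365, 2013.
\bibitem{gh} T. R. Gingrich and J. M. Horowitz, ``Fundamental bounds on first passage time fluctuations for currents,'' \emph{Phys. Rev. Lett.}, vol. 119, 2017.
\bibitem{ds} A. Dechant and S.-i. Sasa, ``Fluctuation--response inequality out of equilibrium,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, 2020.
\bibitem{npz} J. Norris, Y. Peres, and A. Zhai, ``Surprise probabilities in Markov chains,'' \emph{Combin. Probab. Comput.}, vol. 26, 2017.
\bibitem{hajek} J. H\'ajek, ``A characterization of limiting distributions of regular estimates,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 14, 1970.
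\bibitem{keilson} J. Keilson, ``Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes,'' \emph{J. Appl. Probab.}, vol. 8, 1971.
\bibitem{cs} M. Cule and R. Samworth, ``Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density,'' \emph{Electron. J. Stat.}, vol. 4, 2010.
\end{thebibliography}
\end{document}
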